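# The Round Complexity of Parallel Single-Pass Generalized Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ding and Fang (2026) solve generalized linear prediction in one pass with optimization cost $\tilde O(\sqrt{\alpha\kappa\tilde\kappa}+\alpha^2\tilde\kappa)$. Their inner loop can be split among parallel workers, but about $\sqrt\alpha$ outer iterations remain sequential. We determine how far this number can be lowered. Suppose each worker reads $T$ fresh samples per round and returns a message whose length is subquadratic in the dimension. In sufficiently high dimension, every algorithm needs $\tilde\Omega((\alpha^2\tilde\kappa/T)^{1/4})$ rounds, whatever the workers compute. If their memory is also subquadratic, it needs $\tilde\Omega(\sqrt{\alpha\kappa\tilde\kappa}/T)$ rounds as well. We give an algorithm that attains the sum of these bounds. The lower bounds assume no oracle, span condition or added noise. Their proof uses posterior replicas to bound the speed at which information travels along a planted chain.

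## 1 Introduction

Generalized linear prediction is the problem

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_{(a,b)\sim\mathcal D}\,\ell(a^\top x,b),\tag{GLP}$$

where $\ell$ is smooth and strongly convex in its first argument, with condition number $\alpha$. The features enter through a condition number $\kappa$ and a statistical condition number $\tilde\kappa$ (Section 3). The algorithm SADA of Chen, Ding and Fang (2026) reads each sample once. Apart from terms caused by noise, it uses

$$\tilde O\big(\sqrt{\alpha\kappa\tilde\kappa}+\alpha^2\tilde\kappa\big)\tag{1}$$

samples.

Each outer iteration of SADA solves a least-squares subproblem, which can be done by averaging independent runs. With enough workers, the cost that remains is the number of times they must synchronize. We ask whether longer runs, or a better subproblem, can reduce this number.

### 1.1 Review: Previous Results

**Parallel SADA.** With runs of length $\tilde\Theta(\sqrt{\kappa\tilde\kappa})$, SADA takes $\tilde O(\sqrt\alpha)$ rounds (Chen et al., 2026, Section 7.3). Lengthening the runs does not improve this guarantee.

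**Lower Bounds for Restricted Algorithms.** Arjevani and Shamir (2015) prove that $\tilde\Omega(\sqrt{\delta/\lambda})$ rounds are needed for $\lambda$-strongly convex local objectives whose Hessians differ by $\delta$. Their multi-round bound assumes a span-type condition, and their local objectives are chosen adversarially rather than sampled. Woodworth et al. (2021) treat i.i.d. stochastic gradient oracles, which hide the samples. Neither bound applies to an arbitrary algorithm that sees the features, and SADA obtains its speed by using them.

### 1.2 Our Results and Implications

Let each worker read $T\ge\tilde\Omega(\sqrt{\kappa\tilde\kappa})$ samples per round. We show that the optimal dimension-free number of rounds for streaming workers is, up to logarithmic factors,

$$\Lambda(T)=1+\frac{\sqrt{\alpha\kappa\tilde\kappa}}{T}+\left(\frac{\alpha^2\tilde\kappa}{T}\right)^{1/4}.\tag{2}$$

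The last term is necessary even for workers with unlimited memory and computation.

The two parts of (1) therefore behave differently under parallelization. The first is inherently sequential. The number of rounds spent on the second can be reduced to its fourth root, and no further. Parallel SADA is optimal at its own run length, and can be improved polynomially for longer runs.

The lower bound requires dimension exponential in the number of rounds. It rules out better dimension-free guarantees, which is the kind SADA has. It does not settle the question in polynomial dimension.

**Notations.** We write $\|x\|_\Sigma^2=x^\top\Sigma x$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. The letters $c,C$ denote universal constants. Tildes hide powers of $\log(\alpha\chi m/\varepsilon)$, with $\chi$ and $m$ defined in Section 3. They hide no dependence on $d$.

## 2 Related Work

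**Distributed Optimization.** Our algorithm combines the gradient correction of DANE (Shamir et al., 2014) with accelerated proximal iterations (Frostig et al., 2015; Lin et al., 2015), as Reddi et al. (2016) also do. A fourth root of the local sample size appears in upper bounds for statistical preconditioning (Zhang and Xiao, 2015), under third-order regularity. Our main contribution is the lower bound.

Dagan and Feldman (2020) prove a one-round lower bound for convex linear models with one sample per client, and ask about multiple rounds. Novoselov et al. (2026) study federated optimization in oracle models. Morwani et al. (2026) give batch-size trade-offs for heavy-ball and accelerated SGD.

**Information Constraints.** Raz (2017) and Sharan et al. (2019) prove memory lower bounds using high moments of posteriors. The latter obtain $\Omega(d\log\log(1/\varepsilon))$ samples for regression with subquadratic memory. The preprint arXiv:2612.08755 also reports a memory-dependent bound for regression. These works concern a single stream, and we claim no priority for sequential least squares.

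Our proof borrows several ingredients:

- The chain is Nesterov's quadratic (Nesterov, 2018).
- Samples orthogonal to a hidden vector appear in Dagan et al. (2019).
- Geometric growth of information about a planted direction appears in Simchowitz et al. (2018).
- Lemma 2 is in the spirit of the pinning lemma (Montanari, 2008).
- The Gram determinant in Lemma 4 is a Gaussian analogue of the identity of Drury (1984).

## 3 Problem Setup

### 3.1 Assumptions

We use a normalized form of the assumptions of Chen et al. (2026). Let $x^*$ minimize $F$, and put $\Sigma=\mathbb E aa^\top$ and $Q=\mathbb E[\ell'(a^\top x^*,b)^2aa^\top]$.

**Assumption 1 (Loss).** $1\le\ell''\le\alpha$.

**Assumption 2 (Features).** $\chi^{-1}I\preceq\Sigma\preceq I$ with $\chi\ge2$, and $\mathbb E[\|a\|_{\Sigma^{-1}}^2aa^\top]\preceq\tilde\kappa\Sigma$.

It follows that $\mathbb E[\|a\|^2aa^\top]\preceq\tilde\kappa\Sigma$. The data condition number of Jain et al. (2018) and Chen et al. (2026) is thus at most

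$$\kappa:=\chi\tilde\kappa .$$

**Assumption 3 (Scale).** $F(0)-F(x^*)\le1$ and $\operatorname{tr}(\Sigma^{-1}Q)\le9\alpha^2\tilde\kappa$.

Assumption 3 ensures that $\mathrm{poly}(\alpha/\varepsilon)$ workers together hold enough data. Let $\mathcal P$ be the class of instances in $\mathbb R^d$ that satisfy all three assumptions. Algorithms know the loss and the scalar parameters, including $\lambda_{\min}(\Sigma)$.

### 3.2 Parallel Single-Pass Algorithms

**Definition 1.** A *$(K,m,T,s)$-algorithm* has $K$ rounds. In each round, each of $m$ workers reads all messages from earlier rounds and $T$ fresh samples, publishes $s$ bits, and discards its samples. The output $\hat x$ is a function of all messages. These maps are arbitrary measurable functions and may use shared randomness.

The algorithm is *streaming* if each worker keeps only $s$ bits between consecutive samples and publishes its final state. It has *accuracy $\varepsilon$* if, on every instance in $\mathcal P$, we have $F(\hat x)-F(x^*)\le\varepsilon$ with probability at least $3/4$.

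Some limit on $s$ is necessary, since otherwise the workers could publish their data.

## 4 Proximal Algorithm with Long Inner Runs

A long run can solve a nonquadratic problem whose loss is moderately ill-conditioned. For $\lambda\in[1,\alpha]$ and $y\in\mathbb R^d$, define

$$\ell_y(\zeta)=\ell(\zeta,b)+\tfrac\lambda2(\zeta-a^\top y)^2 .$$

Its curvature lies in $[\lambda,2\alpha]$, and its risk is $F(x)+\frac\lambda2\|x-y\|_\Sigma^2$. The *base solver* below is sequential SADA. When $\chi=2$, plain SGD suffices (Lemma 8).

> **Algorithm 1.** Set $\theta=(2\lambda)^{-1/2}$ and $x=z=0$. Repeat the following $\lceil C\sqrt\lambda\log(2\alpha/\varepsilon)\rceil$ times, then output $x$.
>
> 1. Set $y\leftarrow(x+\theta z)/(1+\theta)$ and $x'\leftarrow y$.
> 2. Repeat $\lceil2\log m\rceil$ times:
>    - (a) Every worker runs the base solver from $0$ on least squares with response $\ell_y'(a^\top x')$. Let $\hat u$ be the average output.
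>    - (b) One worker runs the base solver from $x'$ on the loss $\zeta\mapsto\ell_y(\zeta)+(a^\top\hat u-\ell_y'(a^\top x'))\zeta$. Its output replaces $x'$.
> 3. Set $z\leftarrow x+(x'-x)/\theta$, then $x\leftarrow x'$.
>
> Workers round their outputs to the lattice $(md)^{-1/2}\mathbb Z^d$.

### 4.1 Inner Loop: Averaging and Correction

Averaging does not remove the bias of a nonlinear solver, so we average only the linear solves in step (a). Their result makes the noise in step (b) proportional to the current error. One run then reduces that error by a constant factor.

### 4.2 Outer Loop: Accelerated Proximal Steps

The outer loop is Nesterov's method on the Moreau envelope of $F$ in the $\Sigma$-norm. We use the smallest $\lambda$ for which step (b) fits into $T$ samples.

## 5 Lower Bound and Round Complexity

**Theorem 1 (Lower Bound).** *Let $\varepsilon\le e^{-20}$, $\tilde\kappa=18d$, $T\ge\tilde\kappa$, and*

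$$\log(d^2/s)\ge\sqrt{\alpha\chi}\,\log(1/\varepsilon).\tag{3}$$

*Consider any $(K,m,T,s)$-algorithm with accuracy $\varepsilon$.*

*(a) If $T\le c\,\alpha^2\tilde\kappa$, then*

$$K\ge c\left(\frac{\alpha^2\tilde\kappa}{T}\right)^{1/4}\frac{\log(1/\varepsilon)}{\log(2m+1)} .$$

*(b) If the algorithm is streaming and $\alpha\chi\ge64$, then*

$$K\ge c\,\frac{\sqrt{\alpha\kappa\tilde\kappa}}{T}\cdot\frac{\log(1/\varepsilon)}{\log(2m+1)} .$$

**Theorem 2 (Upper Bound).** *Let $\varepsilon\in(0,1)$, $m=\lceil C\alpha^5/\varepsilon\rceil$ and $T\ge\tilde\Omega(\sqrt{\kappa\tilde\kappa})$. Algorithm 1 gives a $(K,m,T,s)$-algorithm with accuracy $\varepsilon$, where*

$$K=\tilde O(\Lambda(T)),\qquad s=O\big(d\log(\alpha\chi/\varepsilon)\big).$$

*Each worker stores $O(d)$ real numbers and does $O(d)$ operations per sample.*

**Corollary 1 (Round Complexity).** *Fix $\alpha,\chi$, $\varepsilon\le e^{-20}$ and $\delta\in(0,1)$. Let $d$ be sufficiently large, $\tilde\kappa=18d$, $s=\lfloor d^{2-\delta}\rfloor$, $m\ge\lceil C\alpha^5/\varepsilon\rceil$ and $T\ge\tilde\Omega(\sqrt{\kappa\tilde\kappa})$.*

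1. *For $\chi=2$, the least number of rounds among all algorithms is $\tilde\Theta(1+(\alpha^2\tilde\kappa/T)^{1/4})$.*
2. *For every $\chi$, streaming algorithms need $\tilde\Omega(\Lambda(T))$ rounds, and workers storing $O(d)$ reals achieve $\tilde O(\Lambda(T))$.*

*Proof.* Combine the theorems. If a side condition in Theorem 1(a) or (b) fails, the corresponding term is $O(1)$. At least one round is always needed. ∎

**Sequential Term.** Theorem 1(b) shows that $m$ workers can shorten the depth $KT\approx\sqrt{\alpha\kappa\tilde\kappa}$ only by a logarithmic factor. The product of the two square roots in SADA's double acceleration is therefore unavoidable.

**Fourth-Root Term.** This term exceeds the sequential one once $T\ge\kappa^{2/3}\tilde\kappa^{1/3}$. Reducing the number of rounds to a polylogarithm requires runs of length $\tilde\Omega(\alpha^2\tilde\kappa)$, even when $\Sigma$ has condition number two.

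**Comparison with SADA.** At $T=\tilde\Theta(\sqrt{\kappa\tilde\kappa})$, we have $\Lambda(T)=\tilde\Theta(\sqrt\alpha)$, which SADA attains. At $\chi=2$ and $T=\alpha\tilde\kappa$, its guarantee is still $\tilde O(\sqrt\alpha)$, while the optimum is $\tilde\Theta(\alpha^{1/4})$.

## 6 Proof Sketch

Complete proofs are in the appendices.

### 6.1 Part I: Analysis of Information Flow

We hide unit vectors $v_1,\dots,v_N$ in orthogonal blocks of dimension $D$, with $v_0$ known. A sample from *link $t$* is Gaussian and nearly orthogonal to $v_{t-1}+v_t$. Each worker sees at most $D/8$ samples from every link, and may combine all links in one computation.

To analyze a worker, we draw $k\approx\sqrt s$ replicas of the hidden vectors from its posterior. Three inequalities then hold:

1. A short message is informative only if the replicas are statistically dependent.
2. Their dependence is controlled by their Gram determinants.
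3. These determinants are controlled by the dependence one link earlier and by what is already public.

Composing the last two gives a contraction along the chain. One round multiplies the public information by $O(m)$, so it advances by only $O(\log m)$ links.

### 6.2 Part II: Analysis of the Hard Instance

Link samples have loss curvature $\alpha$ and contribute a fraction of order $\nu$ to $\Sigma$. The fourth-moment condition allows them to occur with probability of order $\nu^2$. For $\nu\asymp\sqrt{\tilde\kappa/T}$, each worker sees few enough of them for Part I to apply. The objective has condition number of order $\alpha\nu$, so its minimizer is spread over about $\sqrt{\alpha\nu}\asymp(\alpha^2\tilde\kappa/T)^{1/4}$ links.

## 7 Extensions and Discussions

### 7.1 Higher-Order Smoothness

The hard loss is quadratic in the prediction. Theorem 1 therefore remains true under any bound on third derivatives, and it covers Hessian-weighted subproblems such as those proposed by Chen et al. (2026, Section 7.4).

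### 7.2 Remaining Gaps

We do not know whether (3) can be replaced by a polynomial condition on $d$. The lower bound does not give the algorithm $\Sigma$ or unlimited unlabeled data. Algorithm 1 optimizes rounds and uses polynomially more samples than necessary. Its messages are finite bit strings, but its local arithmetic is exact, as in the analysis of SADA. The memory comparison in Corollary 1(2) thus counts a real number as one word.

## A Organization

Appendix B proves the information bound, Appendix C proves Theorem 1, and Appendix D proves Theorem 2. We use the Donsker–Varadhan inequality in the form

$$\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f\qquad(f\ge0).\tag{DV}$$

## B Part I: Analysis of Information Flow

### B.1 Preliminary

Let $E_0,\dots,E_N$ be orthogonal coordinate blocks of dimension $D\ge8$. Fix a unit vector $v_0\in E_0$. For $t\ge1$, draw $v_t$ independently and uniformly from the unit sphere of $E_t$, and write $v=(v_1,\dots,v_N)$.

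Let $P_t$ be the projection onto $E_{t-1}\oplus E_t$, and put $w_t=(v_{t-1}+v_t)/\sqrt2$. Fix $\rho\in(0,1)$. A *sample from link $t$* has law $\mathcal N(0,P_t-\rho w_tw_t^\top)$. Its density with respect to $\mathcal N(0,P_t)$ is

$$\xi\mapsto(1-\rho)^{-1/2}\exp\Big(-\frac{\rho\,\langle w_t,\xi\rangle^2}{2(1-\rho)}\Big).\tag{4}$$

**Proposition 1.** *Consider a deterministic algorithm with $m$ workers. In each round, each worker receives $n\le D/8$ fresh samples from every link and publishes $s$ bits, where $1\le s\le D^2/64$. The transcript $\Pi_K$ after $K$ rounds satisfies*

$$I(v_{>t};\Pi_K\mid v_{\le t})\le(2m+1)^K\big(2^{-t}D+2N\sqrt s\big),\qquad0\le t<N .$$

**Lemma 1.** *Let $\Gamma$ be the Gram matrix of $k\le D/4$ independent uniform unit vectors in $\mathbb R^D$. Then $\mathbb E(\det\Gamma)^{-D/4}\le e^{k^2}$. Also, $\mathbb E\exp(\frac D4\langle u,v_t\rangle^2)\le e^4$ for every $t\ge1$ and fixed unit vector $u\in E_t$.*

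*Proof.* By Gram–Schmidt, $\det\Gamma=\prod_{i=1}^{k-1}B_i$ with independent $B_i\sim\mathrm{Beta}(\frac{D-i}2,\frac i2)$. Let $\psi$ be the digamma function. The formula for Beta moments gives

$$\log\mathbb EB_i^{-D/4}=\int_0^{i/2}\!\!\int_0^{D/4}\psi'\Big(\frac{D-i}2+r-r'\Big)\,dr'\,dr .$$

The argument of $\psi'$ is at least $D/8\ge1$, and $\psi'(x)\le2/x$ for $x\ge1$. The integral is therefore at most $2i$, and summing over $i$ proves the first claim. For the second, take $k=2$ and use rotation invariance and $e^x\le(1-x)^{-1}$. ∎

### B.2 Posterior Replicas

Fix a round and a worker. Let $\Pi$ be the transcript of earlier rounds, $X_j$ the worker's samples from link $j$, and $M$ its message. Given $v$, the variables $\Pi,X_1,\dots,X_N$ are independent. Put

$$J_t=I(v_{>t};\Pi\mid v_{\le t}),\qquad W_t=(\Pi,X_{\le t}).$$

The law of $X_{\le t}$ given $(v,\Pi)$ depends only on $v_{\le t}$. Hence

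$$I(v_{>t};X_{\le t}\mid v_{\le t},\Pi)=0,\qquad I(v_{>t};W_t\mid v_{\le t})=J_t.\tag{5}$$

Let $k=\lceil\sqrt s\rceil\le D/4$. Given $(\Pi,X)$, draw $V=(v^1,\dots,v^k)$ as $k$ independent copies from the conditional law of $v$. Each triple $(v^i,\Pi,X)$ has the law of $(v,\Pi,X)$. Write $\pi_t$ for the conditional law of $v$ given $W_t$, and define

$$c_t=\frac1k\,\mathbb E\,\mathrm{KL}\big(P_{V\mid W_t}\,\big\|\,\pi_t^{\otimes k}\big).$$

Let $\Gamma_j$ be the Gram matrix of $v_j^1,\dots,v_j^k$, with $v_0^i=v_0$. For $j\ge1$, put $\Delta_j=-\log\det\Gamma_j\ge0$.

**Lemma 2 (Information in a Message).** $I(v_{>t};M\mid v_{\le t},\Pi)\le\sqrt s+c_t$.

*Proof.* Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore

$$k\,I(v;M\mid W_t)\le\mathbb E\,\mathrm{KL}\big(P_{V\mid W_t,M}\|\pi_t^{\otimes k}\big)=I(V;M\mid W_t)+kc_t\le s+kc_t .$$

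By (5) and the chain rule,

$$I(v_{>t};M\mid v_{\le t},\Pi)\le I(v_{>t};M\mid v_{\le t},W_t)\le I(v;M\mid W_t).$$

Combine these and use $s/k\le\sqrt s$. ∎

**Lemma 3 (Bound on the Determinants).** $\displaystyle\frac D{4k}\sum_{j>t}\mathbb E\Delta_j\le c_t+J_t+Nk$.

*Proof.* Let $\sigma$ be the prior law of $v_{>t}$. Let $\pi_t^i$ be the conditional law of $v_{>t}$ under $\pi_t$, given $v_{\le t}=v_{\le t}^i$. By convexity of relative entropy,

$$\begin{aligned}\mathrm{KL}(P_{V_{>t}}\|\sigma^{\otimes k})&\le\mathbb E\,\mathrm{KL}(P_{V_{>t}\mid V_{\le t},W_t}\|\sigma^{\otimes k})\\&=\mathbb E\,\mathrm{KL}\Big(P_{V_{>t}\mid V_{\le t},W_t}\Big\|\bigotimes_i\pi_t^i\Big)+\sum_i\mathbb E\log\frac{d\pi_t^i}{d\sigma}(v_{>t}^i).\end{aligned}$$

The first term is at most $kc_t$ by the chain rule. Since $v_{>t}$ and $v_{\le t}$ are independent, each summand equals $I(v_{>t};W_t\mid v_{\le t})=J_t$. Apply (DV) to $\frac D4\sum_{j>t}\Delta_j$. By Lemma 1, its log exponential moment under $\sigma^{\otimes k}$ is at most $Nk^2$. ∎

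**Lemma 4 (Bound on the Dependence).** *Let*

$$Z_j=\det\Big((1-\rho)I+\frac\rho2(\Gamma_{j-1}+\Gamma_j)\Big)^{-1/2}.$$

*Then $kc_t\le n\sum_{j>t}\mathbb E\log Z_j<\infty$.*

*Proof.* Condition on $W_t$ and put $Y=X_{>t}$. Given $v$, the variable $Y$ has a density $f_v$ with respect to a standard Gaussian measure $\gamma$. This density is a product of factors (4). Let $\bar f=\int f_v\,d\pi_t(v)$. The joint law $P$ of $(Y,V)$ has density

$$\bar f(Y)^{1-k}\prod_if_{v^i}(Y)$$

with respect to $\gamma\otimes\pi_t^{\otimes k}$.

The Gram matrix of $w_j^1,\dots,w_j^k$ is $(\Gamma_{j-1}+\Gamma_j)/2$. Gaussian integration of (4) thus gives

$$Z(V):=\int\prod_if_{v^i}\,d\gamma=\prod_{j>t}Z_j^n .$$

Let $P'$ have density $\prod_if_{v^i}(Y)/Z(V)$. It is a probability measure whose $V$-marginal is $\pi_t^{\otimes k}$. By data processing,

$$\mathrm{KL}(P_V\|\pi_t^{\otimes k})\le\mathrm{KL}(P\|P')=\mathbb E_P\log Z(V)-(k-1)\,\mathbb E_P\log\bar f(Y).$$

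The last expectation equals $\mathrm{KL}(P_Y\|\gamma)\ge0$, so it can be dropped. Now average over $W_t$. Finiteness follows from $Z_j\le(1-\rho)^{-k/2}$. ∎

**Lemma 5 (Contraction Along the Chain).** *We have*

$$c_0\le D+J_0+Nk,\qquad c_t\le\tfrac14(c_{t-1}+J_{t-1}+Nk)\quad(1\le t<N).$$

*Proof.* For $j\ge2$, concavity of $\log\det$ gives $\log Z_j\le\frac14(\Delta_{j-1}+\Delta_j)$. For $t\ge1$, Lemma 4 and $n\le D/8$ then give

$$c_t\le\frac n{2k}\sum_{j\ge t}\mathbb E\Delta_j\le\frac14\cdot\frac D{4k}\sum_{j>t-1}\mathbb E\Delta_j .$$

Lemma 3 at index $t-1$ proves the second claim.

The matrix defining $Z_1$ dominates $\frac12((1-\rho)I+\rho\Gamma_1)$, so $\log Z_1\le\frac12(k\log2+\Delta_1)$. Hence

$$c_0\le\frac n2+\frac{3n}{4k}\sum_{j\ge1}\mathbb E\Delta_j\le\frac D{16}+\frac38(c_0+J_0+Nk).$$

Since $c_0$ is finite, rearranging proves the first claim. ∎

### B.3 Proof of Proposition 1

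Put $\phi_t=2^{-t}D+2N\sqrt s$. Then $Nk\le\phi_t$, $D+Nk\le\phi_0$ and $\phi_{t-1}\le2\phi_t$.

Suppose that at the start of a round $J_t\le(G-1)\phi_t$ for all $t$. Initially this holds with $G=1$. Lemma 5 gives $c_0\le G\phi_0$ and, by induction on $t$,

$$c_t\le\tfrac14\big(G+(G-1)+1\big)\phi_{t-1}\le G\phi_t .$$

By Lemma 2, each message $M_i$ of this round satisfies $I(v_{>t};M_i\mid v_{\le t},\Pi)\le2G\phi_t$. The messages are independent given $(v,\Pi)$, so

$$I(v_{>t};M_1,\dots,M_m\mid v_{\le t},\Pi)\le\sum_iI(v_{>t};M_i\mid v_{\le t},\Pi)\le2mG\phi_t .$$

The hypothesis therefore holds for the next round with $(2m+1)G$ in place of $G$. ∎

## C Part II: Analysis of the Hard Instance

### C.1 Data Generating Process

We use parameters $(\mu,\nu)$ in one of two settings:

$$\text{(A)}\ \ \mu=\tfrac12,\ 0<\nu\le1;\qquad\qquad\text{(B)}\ \ \mu=1/\chi,\ \nu=1.$$

Put $\beta=\alpha\nu/(4\mu)$, $p=\nu^2/2$ and $\rho=1-1/\beta$. Assume throughout that

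$$\beta\ge16,\qquad\varepsilon\le e^{-20},\qquad\log(d^2/s)\ge\sqrt\beta\log(1/\varepsilon).\tag{6}$$

Define

$$L=\Big\lfloor\frac{\sqrt\beta}{16}\log\frac1\varepsilon\Big\rfloor,\qquad h=\lfloor\sqrt\beta\rfloor,\qquad N=L+h,\qquad D=\Big\lfloor\frac d{N+1}\Big\rfloor .$$

Then $L\ge5$ and $4\le h\le L$. Condition (6) gives $d\ge e^{8L}\sqrt s$, and hence

$$D\ge2^{L+1}N\sqrt s\ge576,\qquad d\le2ND.\tag{7}$$

Place the blocks of Appendix B in $\mathbb R^d$. At most $N$ coordinates are left over.

Labels are pairs $b=(b_1,b_2)$ with $b_1\in\{1,\alpha\}$, and the loss is $\ell(\zeta,b)=\frac{b_1}2(\zeta-b_2)^2$. The distribution $\mathcal D_v$ is the following mixture.

- With probability $1-p$, draw a *background sample* $a\sim\mathcal N(0,S_0)$, where $S_0=\frac\mu{1-p}I$. Set $b=(1,r\,a^\top v_0)$.
- For each $t\in\{1,\dots,N\}$, with probability $p/N$ draw $a\sim\mathcal N(0,S_t)$, where $S_t=\frac N{2\nu}(P_t-\rho w_tw_t^\top)$. Set $b=(\alpha,0)$.

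The scalar $r$ is fixed below. Let $A=\sum_t(P_t-\rho w_tw_t^\top)$, so that $0\preceq A\preceq2I$. Then

$$\Sigma=\mu I+\frac\nu4A,\qquad F(x)=\frac\mu2\big(\|x-rv_0\|^2+\beta\,x^\top Ax\big).$$

The space $U=\operatorname{span}(v_0,\dots,v_N)$ is invariant under $A$. Write $(I+\beta A)^{-1}v_0=\sum_tg_tv_t$.

**Lemma 6.** *The coefficients $g_t$ do not depend on $v$. They satisfy $g_0\ge2/(5\sqrt\beta)$ and $g_t\ge g_0e^{-4t/\sqrt\beta}$.*

*Proof.* In the basis $(v_t)$, the restriction of $I+\beta A$ to $U$ is

$$\frac{\beta-1}2\mathcal L+\operatorname{diag}(2,3,\dots,3,2),$$

where $\mathcal L$ is the Laplacian of the path. Solving from the last row gives $g_{t-1}=(1+q_t)g_t$, with

$$q_N=\frac4{\beta-1},\qquad q_t=\frac{q_{t+1}}{1+q_{t+1}}+\frac6{\beta-1}.$$

Let $q=4/\sqrt\beta\le1$. Since $q^2/(1+q)\ge8/\beta\ge6/(\beta-1)$, induction gives $0<q_t\le q$. This proves the second bound. The first row gives

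$$1/g_0\le2+\beta q/2\le\tfrac52\sqrt\beta .\qquad∎$$

Choose $r^2=2/(\mu g_0)$. Then $x^*=r\sum_tg_tv_t$, $F(0)=1/g_0$, and

$$F(0)-F(x^*)=\tfrac\mu2\,x^{*\top}(I+\beta A)x^*=1.\tag{8}$$

Neither the law of the background samples nor the spectrum of $\Sigma$ depends on $v$.

### C.2 Verification of the Assumptions

**Lemma 7.** *Every $\mathcal D_v$ belongs to $\mathcal P$ with $\tilde\kappa=18d$.*

*Proof.* Assumption 1 and $\mu I\preceq\Sigma\preceq I$ are immediate. For $a\sim\mathcal N(0,S)$,

$$\mathbb E[\|a\|_{\Sigma^{-1}}^2aa^\top]=\operatorname{tr}(\Sigma^{-1}S)S+2S\Sigma^{-1}S\preceq3\operatorname{tr}(\Sigma^{-1}S)\,S.\tag{9}$$

We claim that

$$\operatorname{tr}(\Sigma^{-1}S_0)\le\min\{2d,\ 8\mu d+4N+2\},\qquad\operatorname{tr}(\Sigma^{-1}S_t)\le\frac{4d}\nu\quad(t\ge1).\tag{10}$$

The bound $2d$ follows from $S_0\preceq2\Sigma$. In setting (A), the other bounds follow from $\Sigma^{-1}\preceq2I$.

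In setting (B), $\Sigma\succeq I/4$ on the orthogonal complement of $U$ within the blocks. This subspace has codimension at most $2N+1$, which gives the bound for $S_0$. It contributes at most $4N(D-1)$ to $\operatorname{tr}(\Sigma^{-1}S_t)$. On $U$, the matrix $S_t$ has rank two and satisfies $S_t\preceq2N\Sigma$, so $U$ contributes at most $4N$. This proves (10).

In both settings, $\frac\nu4A\preceq\nu\Sigma$. Averaging (9) over the mixture gives

$$\mathbb E[\|a\|_{\Sigma^{-1}}^2aa^\top]\preceq6d\,\mu I+\frac{12d}\nu\cdot\frac\nu4A\preceq18d\,\Sigma .$$

It remains to bound $\operatorname{tr}(\Sigma^{-1}Q)$. Within each component, $\ell'(a^\top x^*,b)$ is linear in $a$, so (9) applies. Also $(\ell')^2=2b_1\ell$.

By (8), the links contribute at most $1$ to $F(x^*)$. They therefore contribute at most $24\alpha d/\nu$ to the trace. The background contributes at most $F(0)\le\frac52\sqrt\beta$ to $F(x^*)$. Its contribution to the trace is thus at most

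$$15\sqrt\beta\,(8\mu d+4N+2)\le60\sqrt\alpha\,d+d .$$

Here we used $\mu\sqrt\beta\le\sqrt\alpha/2$, $\sqrt\beta\le N$ and $d\ge64N(N+1)$. In both settings $\nu\ge1/\alpha$, so the total is at most $85\alpha^2d\le9\alpha^2\tilde\kappa$. ∎

### C.3 From Information to Excess Risk

**Proposition 2.** *Assume (6) and $Tp\le d/64$. Suppose a $(K,m,T,s)$-algorithm has excess risk at most $\varepsilon$ with probability at least $3/4$ on every $\mathcal D_v$. Then*

$$K\ge\frac{\sqrt\beta\,\log(1/\varepsilon)}{96\log_2(2m+1)} .$$

*Proof.* We have $L-4\ge L/5\ge\sqrt\beta\log(1/\varepsilon)/96$. It therefore suffices to refute the assumption $(2m+1)^K\le2^{L-4}$. Make this assumption, and draw $v$ as in Appendix B.

*Number of link samples.* The number of samples that one worker receives from one link in one round is binomial, with mean $Tp/N\le D/32$. By the Chernoff bound, it exceeds $D/8$ with probability at most $(e/4)^{D/8}\le e^{-D/21}$. There are $mKN\le2^LN\le D$ such counts. With probability at least $7/8$, none exceeds $D/8$.

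Condition on the algorithm's randomness, the mixture component of every sample, and all background samples. These variables are independent of $v$. If no count exceeds $D/8$, we may supply extra, unused link samples and apply Proposition 1. By (7),

$$I(v_{>L};\Pi_K)\le I(v_{>L};\Pi_K\mid v_{\le L})\le2^{L-4}\cdot2\cdot2^{-L}D=D/8 .$$

*Correlation of the output.* Let $u_t\in E_t$ be a unit vector parallel to block $t$ of $\hat x$, with a fixed choice if that block is zero. Put $O=\sum_{t>L}\langle u_t,v_t\rangle^2$. Apply (DV) to the joint law of $(v_{>L},\Pi_K)$ and the product of its marginals. Lemma 1 gives

$$\tfrac D4\,\mathbb EO\le D/8+4h .$$

Thus $\mathbb EO\le3h/16$, and Markov's inequality gives $O\le h/2$ with probability at least $5/8$.

*Excess risk.* On this event, Lemma 6 gives

$$\begin{aligned}F(\hat x)-F(x^*)&\ge\frac\mu2\|\hat x-x^*\|^2\ge\frac1{g_0}\sum_{t>L}g_t^2\big(1-\langle u_t,v_t\rangle^2\big)\\&\ge\frac h{5\sqrt\beta}\,e^{-8N/\sqrt\beta}\ge\frac4{25}e^{-8}\sqrt\varepsilon>\varepsilon .\end{aligned}$$

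Averaged over $v$, the algorithm fails with probability at least $\frac78\cdot\frac58>\frac12$. This is a contradiction. ∎

### C.4 Proof of Theorem 1

In both settings $\beta\le\alpha\chi$, so (3) implies the last condition of (6). Lemma 7 places the instances in $\mathcal P$.

**(a)** Use setting (A) with $\nu=\sqrt{d/(32T)}$. Then $Tp=d/64$ and

$$\beta=\frac1{48}\sqrt{\alpha^2\tilde\kappa/T}.$$

We have $\beta\ge16$ when $T\le\alpha^2\tilde\kappa/768^2$. Apply Proposition 2.

**(b)** Use setting (B), so that $\beta=\alpha\chi/4\ge16$. Let $T'=\lfloor d/32\rfloor$, and let every streaming worker publish its state after each $T'$ samples. This gives a $(K\lceil T/T'\rceil,m,T',s)$-algorithm with the same output law. Since $T'p\le d/64$, Proposition 2 yields

$$K\lceil T/T'\rceil\ge\frac{\sqrt{\alpha\chi}\,\log(1/\varepsilon)}{192\log_2(2m+1)} .$$

Finally, $\lceil T/T'\rceil\le CT/\tilde\kappa$ and $\tilde\kappa\sqrt{\alpha\chi}=\sqrt{\alpha\kappa\tilde\kappa}$. ∎

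## D Proof of Theorem 2

### D.1 Base Solver

Consider a problem of the form (GLP) whose features satisfy Assumption 2 and whose loss has curvature in $[\mu',L']$. Assume $\alpha'=L'/\mu'\le2\alpha$. Denote its objective by $\bar F$, its minimizer by $\bar x$, and its gradient second-moment matrix at $\bar x$ by $\bar Q$.

**Lemma 8.** *There is a streaming solver that starts from any $x_0$, uses at most*

$$T_0(\alpha')=\iota\,\tilde\kappa\big(\sqrt{\alpha'\chi}+\alpha'^2\big)$$

*samples, where $\iota=\tilde O(1)$, and returns $\hat x$ with*

$$\mathbb E\|\hat x-\bar x\|_\Sigma^2\le\frac{\|x_0-\bar x\|_\Sigma^2}m+\frac{\operatorname{tr}(\Sigma^{-1}\bar Q)}{32L'^2\tilde\kappa}.\tag{11}$$

*For least squares it also satisfies $\|\mathbb E\hat x-\bar x\|_\Sigma^2\le\|x_0-\bar x\|_\Sigma^2/m$.*

*Proof.* Theorem 1 of Chen et al. (2026) states the following for SADA with step size $1/(16\tilde\kappa)$, inner length $T_{\rm in}=\tilde\Theta(\sqrt{\kappa\tilde\kappa})$ and $n$ samples:

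$$\mathbb E\bar F(\hat x)-\bar F(\bar x)\le C\exp\Big(-\frac{cn}{\sqrt{\alpha'}\,T_{\rm in}+\alpha'^2\tilde\kappa}\Big)\big(\bar F(x_0)-\bar F(\bar x)\big)+C\,\frac{\operatorname{tr}(\Sigma^{-1}\bar Q)+\operatorname{tr}\bar Q}{\mu'n}.$$

Since $\operatorname{tr}\bar Q\le\operatorname{tr}(\Sigma^{-1}\bar Q)$, smoothness and strong convexity turn this into (11).

For $\chi=2$ this citation is unnecessary. Run SGD with step size $\eta=\mu'/(64\chi L'^2\tilde\kappa)$. Its error $e$ satisfies

$$\begin{aligned}\mathbb E\|e^+\|^2&\le\|e\|^2-(2\eta\mu'-2\eta^2L'^2\tilde\kappa)\|e\|_\Sigma^2+2\eta^2\operatorname{tr}\bar Q\\&\le(1-\eta\mu'/\chi)\|e\|^2+2\eta^2\operatorname{tr}\bar Q .\end{aligned}$$

Hence (11) holds after $\lceil64\chi^2\alpha'^2\tilde\kappa\log(\chi m)\rceil$ steps.

For least squares with response $b$, each update of either solver is affine in its state. The coefficients are affine in the quantities $(aa^\top,ba)$ of a fresh sample. Thus $\mathbb E\hat x$ depends on the distribution only through $\Sigma$ and $\mathbb E[ba]$. Replacing $b$ by $a^\top\bar x$ preserves both and makes $\bar Q=0$. The bias bound now follows from (11) and Jensen's inequality. ∎

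Assume $T\ge T_0(2)$, and let $\lambda$ be the least number in $[1,\alpha]$ with $T_0(2\alpha/\lambda)\le T$. Every solver call in Algorithm 1 then takes one round. If $\lambda>1$, one of the two terms of $T_0(2\alpha/\lambda)$ is at least $T/2$. Therefore

$$\sqrt\lambda=\tilde O(\Lambda(T)).\tag{12}$$

### D.2 Analysis of the Inner Loop

In this subsection and the next, norms and inner products are those of $\Sigma$. For a random vector $e$, write $[e]=(\mathbb E\|e\|^2)^{1/2}$. Rounding changes each message by at most $m^{-1/2}$.

Fix $y$. Let $G_y$ be the risk of $\ell_y$ and $p_y$ its minimizer. Proximal maps are nonexpansive, so $\|p_y-x^*\|\le\|y-x^*\|$.

**Lemma 9.** *Given $y$, the result of step 2 satisfies $[x'-p_y]\le\omega(1+\|y-x^*\|)$, where $\omega=50\alpha/\sqrt m$.*

*Proof.* Condition on the current $x'$ and put $B=1+\|x'-x^*\|+\|y-x^*\|$.

*Step (a).* The least-squares solution is $u=\Sigma^{-1}\nabla G_y(x')$, and $\|u\|\le2\alpha(B-1)$. The residual at $u$ is at most

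$$|\ell'(a^\top x^*,b)|+\alpha|a^\top(x'-x^*)|+\lambda|a^\top(x'-y)|+|a^\top u|$$

in absolute value. Assumptions 2 and 3 and Minkowski's inequality give $\operatorname{tr}(\Sigma^{-1}\bar Q)\le16\alpha^2B^2\tilde\kappa$.

By Lemma 8, each unrounded output has mean squared error at most $\alpha^2B^2$ and squared bias at most $4\alpha^2B^2/m$. Averaging and rounding give

$$[\hat u-u]\le(\sqrt5+1)\,\alpha B/\sqrt m .$$

*Step (b).* Given $\hat u$, the objective is $G_y+\langle\hat u-u,\cdot\rangle$. By strong convexity, its minimizer $\bar x$ satisfies $\|\bar x-p_y\|\le\|\hat u-u\|$. Its gradient at $x'$ in the $\Sigma$-geometry is $\hat u$, so $\|\hat u\|\le L'\|x'-\bar x\|$ with $L'=2\alpha$.

The derivative of the corrected loss at $\bar x$ has absolute value at most $L'|a^\top(\bar x-x')|+|a^\top\hat u|$. Hence $\operatorname{tr}(\Sigma^{-1}\bar Q)\le4L'^2\tilde\kappa\|x'-\bar x\|^2$. By (11), the solver reduces the mean squared distance to $\bar x$ by a factor of at least four. The new iterate $x''$ therefore satisfies

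$$[x''-p_y]\le\tfrac12\|x'-p_y\|+\tfrac32[\hat u-u]+m^{-1/2}\le\tfrac12\|x'-p_y\|+6\alpha B/\sqrt m .$$

Now $B\le1+\|x'-p_y\|+2\|y-x^*\|$ and $6\alpha/\sqrt m\le1/4$. Thus

$$[x''-p_y]\le\tfrac34\|x'-p_y\|+\frac{12\alpha}{\sqrt m}\big(1+\|y-x^*\|\big).\tag{13}$$

Iterate this $\lceil2\log m\rceil$ times, starting from $\|y-p_y\|\le2\|y-x^*\|$. ∎

### D.3 Analysis of the Outer Loop

The Moreau envelope $f(y)=\min G_y$ is $\lambda$-smooth and $\frac12$-strongly convex. It has the same minimizer and minimum as $F$, and a gradient step of length $1/\lambda$ from $y$ gives $p_y$. Define

$$\Phi=f(x)-f(x^*)+\tfrac14\|z-x^*\|^2 .$$

Initially $\Phi\le2$. With $x'=p_y$, steps 1 and 3 are Nesterov's iteration, which satisfies $\Phi^+\le(1-\theta)\Phi$ (Nesterov, 2018; Bansal and Gupta, 2019).

The function $\sqrt{f-f(x^*)}$ is $\sqrt{\lambda/2}$-Lipschitz. An error $e$ in $x'$ moves $z$ by $e/\theta$, so it changes $\sqrt{\Phi^+}$ by at most $\sqrt\lambda\|e\|$. Also $\|y-x^*\|\le2\sqrt\Phi$.

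Let $\varphi_j=(\mathbb E\Phi)^{1/2}$ after $j$ iterations. Our choice of $m$ ensures $2\sqrt\lambda\,\omega\le\theta/4$, so Lemma 9 gives

$$\varphi_{j+1}\le(1-\theta/2)\varphi_j+\sqrt\lambda\,\omega(1+2\varphi_j)\le(1-\theta/4)\varphi_j+\sqrt\lambda\,\omega .$$

Consequently,

$$\varphi_j\le\sqrt2\,(1-\theta/4)^j+300\alpha^2/\sqrt m .\tag{14}$$

We have $F(x)-F(x^*)\le2\alpha\Phi$. For large enough constants in $m$ and in Algorithm 1, the expected excess risk is therefore at most $\varepsilon/8$. It exceeds $\varepsilon$ with probability at most $1/8$. The number of rounds is $O(\sqrt\lambda\log(2\alpha/\varepsilon)\log m)$, which is $\tilde O(\Lambda(T))$ by (12).

### D.4 Message Length

By (13), (14) and the bounds in step (a), every message has Euclidean second moment at most $C\alpha^2\chi$. With probability at least $7/8$, all messages lie in a Euclidean ball of radius $R=C\alpha\sqrt{\chi mK}$. A volume comparison shows that this ball contains at most $(C(1+R\sqrt m))^d$ lattice points. They can be indexed with $O(d\log(\alpha\chi/\varepsilon))$ bits.

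A worker whose output falls outside the ball sends an arbitrary index. The total failure probability is at most $1/4$. ∎
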